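# How Long Must Workers Wait? Tight Limits of Adaptive Asynchronous Updates in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under adaptive asynchronous updates, only workers that have finished a gradient computation average their models. No gradient is then stale, but workers must wait in order to meet. We determine the best trade-off between the fraction $\rho$ of time spent waiting and the time needed for consensus, for every distribution of computation times in a bounded range. The trade-off is governed by how well the distribution is approximated by a lattice. Our lower bound holds for every graph and every adaptive rule, and a fixed timetable on a large complete graph matches it up to constants. With timing jitter $\delta$, the optimal consensus time is $\Theta(1+\min\{\delta^2/\rho^2,1/\delta^2\})$. When random stragglers are slowed by a fixed factor, it is $\rho^{-2/3+o(1)}$ for almost every factor. We also derive lower bounds on the optimization error of every such rule.

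## 1 Introduction

In decentralized stochastic gradient descent (SGD), workers alternate between computing gradients and averaging models with their neighbors. Synchronous methods average regularly, but lose time waiting for stragglers. Fully asynchronous methods such as AD-PSGD [2] avoid waiting by changing a model while its gradient is still being computed, which makes the gradient stale.

Xiong, Yan, Wang and Li [1] proposed DSGD-AAU, which averages only among workers that have finished computing. They aim to keep the advantages of both approaches, and they ask how the active workers should be selected to minimize training time. Their guarantee counts iterations, so it does not charge for the waiting that produces an iteration. This leaves a basic question: *if workers may be idle for only a fraction $\rho$ of the time, how fast can any selection rule mix their models?*

The difficulty is that workers who average together also restart together, and so tend to finish together again. Groups that drift apart in time stop meeting, even on a complete graph. We measure the cost of this effect up to constant factors. Our contributions are as follows.

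- We define an explicit function $\omega(H)$ of the computation-time distribution. On every graph, any rule that mixes within time $cH$ must be idle for a fraction $\Omega(\omega(H)/H)$ of the time. This holds even if the rule knows when each running computation will end.

- We construct timetables on the complete graph with $N$ workers that mix within time $O(H)$ and have idle fraction $O((\omega(H)+1/N)/H)$. They make no adaptive selection. To our knowledge, this is the first characterization of the trade-off over all adaptive rules.

- We turn the lower bound into an error floor on a fixed, noiseless, strongly convex problem. We evaluate the bounds for the type of straggler model used in the experiments of [1]. There the answer depends on the arithmetic of the slowdown factor.

## 2 Background

**Notation.** There are $N\ge2$ workers on a graph $\mathcal G$. We write $\mathbf J=\mathbf 1\mathbf 1^\top/N$, use $\|\cdot\|$ for the Euclidean norm, and let $|x|_a$ be the distance from $x$ to $a\mathbb Z$. Computation times lie in $[1,R]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $R$ and may change between occurrences.

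The workers minimize $F=\frac1N\sum_jF_j$. As in [1], each $F_j$ is $L$-smooth, its unbiased gradient estimator $g_j$ has variance at most $\sigma_L^2$, and $\|\nabla F_j-\nabla F\|\le\varsigma$ everywhere. Let $\bar{\mathbf w}$ be the average model. For learning rates $\eta$ below a threshold, [1] states the bound

$$
\frac1K\sum_{k<K}\mathbb E\|\nabla F(\bar{\mathbf w}(k))\|^2\le\frac{6(F(\bar{\mathbf w}(0))-\min F)}{\eta K}+\frac{(9L+2)\eta}{3N}\sigma_L^2+\frac{2\eta}{N}\varsigma^2, \tag{1}
$$

and derives linear speedup from $\eta=\sqrt{N/K}$. We use (1) only as a benchmark.

## 3 Waiting Rules

A *job* is one gradient computation. A worker $j$ that starts a job with model $\mathbf w$ keeps this model until the job ends, and then replaces it by $\mathbf w-\eta g_j(\mathbf w)$. The worker is *idle* from the end of one job to the start of the next, both instants included. All workers are idle at time $0$.

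A *rule* decides when idle workers start jobs and when to apply averaging steps $\mathbf w_i\leftarrow\sum_jP_{ij}\mathbf w_j$. Communication takes no time. Within one instant, completions come first, then averaging, then job starts one at a time. Every bounded interval contains finitely many operations.

We measure a rule in two ways. Its *idle fraction* is

$$
\rho=\limsup_{t\to\infty}\frac{\mathbb E[\text{total idle time in }[0,t]]}{Nt}.
$$

For an integer $h$, let $\Phi_n$ be the product of the averaging matrices in the *window* $[nh,(n+1)h)$. The *remaining disagreement* is

$$
\bar D(h)=\limsup_{m\to\infty}\frac1m\sum_{n<m}\mathbb E\,D(\Phi_n),\qquad D(\Phi)=\frac1N\max_{\|x\|_\infty\le1}\|(\Phi-\mathbf J)x\|_1 .
$$

The quantity $D(\Phi)$ is at most the spectral norm of $\Phi-\mathbf J$, and at most $N\max_{i,j}|\Phi_{ij}-1/N|$. Lower bounds on $D$ therefore apply to both of these usual measures.

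## 4 Lower Bound Analysis

### 4.1 Assumptions

**Assumption 1 (Staleness-Free Averaging).** Every averaging matrix is nonnegative and doubly stochastic. For $i\ne j$, $P_{ij}>0$ only if $i$ and $j$ are neighbors and both are idle.

**Assumption 2 (Random Computation Times).** Each job's duration is distributed as a random variable $T\in[1,R]$, independently of the history before its start. The history includes all models, the rule's random choices, and the durations of all jobs already started. The rule may use the entire history.

Assumption 1 covers DSGD-AAU with any selection of active workers and any doubly stochastic weights. It also permits local steps and repeated averaging between jobs.

### 4.2 Lower Bounds for Every Rule

For $a>0$, the *residual* of a job is the error made by rounding its duration to $a\mathbb Z$:

$$
\xi_a=T-a\lfloor T/a+1/2\rfloor .
$$

Let $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise.

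**Definition 1.** For $H\ge1$, call $a$ an *$H$-period* if $\mathbb E\xi_a=0$ and $\mathbb E\xi_a^2\le a^2/(16H)$. Its *width* is

$$
r=\inf\{x>0:\mathbb E\psi(\xi_a/x)\le1/H\}.
$$

Let $\omega(H)$ be the supremum of the widths of all $H$-periods, or $0$ if there is none.

The width measures how far a worker drifts from the lattice in $H$ jobs. It equals $(H\mathbb E\xi_a^2)^{1/2}$ whenever $|\xi_a|$ never exceeds that number. For every $H$-period with $r>0$,

$$
a\le2R,\qquad r\le a/4,\qquad \mathbb E\psi(\xi_a/r)=\frac1H,\qquad \beta:=\frac{H\,\mathbb E\xi_a^2}{ar}\le1. \tag{2}
$$

Indeed, $a>2R$ would give $\xi_a=T>0$. The other inequalities follow from $\psi(x)\le x^2$ and $\psi(\xi_a/r)\ge\xi_a^2/(ar)$.

**Theorem 1.** There is $c_0>0$, depending only on $R$, with the following property. Let $h\ge5R$ be an integer and let $H\ge h/c_0$. Under Assumptions 1 and 2, on every graph,

$$
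\rho<c_0\,\frac{\omega(H)}H\quad\Longrightarrow\quad\bar D(h)\ge\kappa_0:=\frac1{6400R}.
$$

**Remark 1.** The proof follows each worker's finishing time modulo $a$. Fast mixing forces most of these phases to stay close. Random residuals push close phases apart, and the rule must pay idle time to counter this.

We next bound the long-run error

$$
\mathcal E=\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\|\nabla F(\bar{\mathbf w}(t'))\|^2\,dt'.
$$

**Theorem 2.** For all $N,L,\varsigma$ there are $L$-smooth, $L/3$-strongly convex functions $F_j$ with $\|\nabla F_j-\nabla F\|\le\varsigma$ for which the following holds. Run any rule under Assumptions 1 and 2 with exact gradients and $0<\eta\le1/L$, starting all workers at the minimizer of $F$. Let $h\ge5R$ be an integer.

(i) If $H\ge h/c_0$ and $\rho<c_0\,\omega(H)/H$, then $\mathcal E\ge c\,\varsigma^2\min\{1,\eta Lh\}^2/N$.

(ii) Suppose $\mathcal G$ has maximum degree $\Delta\ge1$, and some $H$-period with $r>0$ satisfies $\max\{h/H,\ \rho H/r,\ \beta\}\le c_0/\Delta$. Then $\mathcal E\ge c\,\varsigma^2\min\{1,\eta Lh\}^2$.

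**Remark 2.** Take $L=\varsigma=1$ and $N$ large. Under (ii), a wall-clock guarantee of the form (1), valid for all horizons, requires $\eta=O(1/(Nh^2))$. The learning rate $\sqrt{N/K}$ is then admissible only for $K=\Omega(N^3h^4)$, however the active workers are selected.

## 5 Realization of the Optimal Trade-off

**Intuition.** Gathering all workers at one barrier is often unnecessary. It suffices to sort them into classes by finishing time and average within each class, provided that random computation times reshuffle the classes before the next meeting. Waiting is needed only to correct drift that is too slow to reshuffle them.

**Realization.** We use one of two timetables with round length $\ell$. In both, workers take local steps without waiting between meetings. Those who attend a meeting replace their models by the group average, which is the Metropolis rule on a clique.

*Slot timetable, with slot width $b=R/M$ for an integer $M$.* In round $n$, a worker finishes the first job that ends at or after $n\ell$. If that job ends in $[n\ell+kb,n\ell+(k+1)b)$, the worker has class $k$ and attends the meeting at time $n\ell+(k+1)b$. It resumes after an independent delay, uniform on $[0,b]$.

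*Lattice timetable, with period $a$, slack $s$ and $\ell\in a\mathbb Z$.* Each worker keeps a nominal clock, which advances by $T-\xi_a$ per job. When this clock first reaches or passes $n\ell$, it reads $n\ell+ka$ for some $k\ge0$. The worker then has class $k$ and an appointment at real time $n(\ell+s)+ka$. If it is on time, it waits and attends. Otherwise it continues computing.

**Example.** Let $T$ be either $1$ or the golden ratio, and let $m$ be a large Fibonacci number. Both values lie within $O(m^{-2})$ of a lattice with spacing about $1/m$. Roughly $m^2$ jobs reshuffle the classes, and they cause a drift of order $1/m$. This suggests consensus time $m^2$ at idle fraction $m^{-3}$. Corollary 2 confirms that this is optimal.

**Theorem 3.** For every $\kappa\in(0,1)$ there is $C_\kappa$, depending only on $\kappa$ and $R$, with the following property. For every distribution of $T$, every $N$ and every $H\ge1$, one of the two timetables on the complete graph has

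$$
\rho\le C_\kappa\frac{\omega(H)+1/N}{H}\qquad\text{and}\qquad\bar D(h)\le\kappa
$$

for some integer $h\in[5R,C_\kappa H]$.

For $0<\rho\le1$, let $h^*(\rho)$ be the least integer $h\ge5R$ such that some rule on some graph has idle fraction at most $\rho$ and $\bar D(h)<\kappa_0$.

**Corollary 1.** Let $H^*(\rho)=\inf\{H\ge1:\omega(H)\le\rho H\}$. For every distribution of $T$,

$$
c\,H^*(C\rho)\le h^*(\rho)\le C\,H^*(c\rho).
$$

The upper bound is attained on every complete graph with $N\ge C/\rho$.

## 6 Results for Straggler Models

The experiments of [1] slow down randomly chosen jobs by a fixed factor. We consider this model with and without jitter. Let $S=\alpha$ with probability $p\in(0,1)$, and $S=1$ otherwise. Constants in this section may depend on $\alpha$ and $p$. Recall that $\alpha$ is *badly approximable* if $\inf_{m\ge1}m|m\alpha|_1>0$, as is every quadratic irrational.

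**Corollary 2.** Every distribution has $h^*(\rho)\le C/\rho$. More precisely:

| | Computation time $T$ | $h^*(\rho)$ |
|---|---|---|
| (a) | $2S+\delta Z$, with $\alpha\ge1$ an integer, $0<\delta\le1$, and $Z$ independent and uniform on $[-1,1]$ | $\Theta(1+\min\{\delta^2/\rho^2,\,1/\delta^2\})$ |
| (b) | $S$, with $\alpha>1$ badly approximable | $\Theta(\rho^{-2/3})$ |
| (c) | $S$, for almost every $\alpha>1$ | $\rho^{-2/3+o(1)}$ |
| (d) | $S$ with $\alpha$ rational, or any fixed distribution with a density | bounded as $\rho\to0$ |

**Remark 3.** Row (a) is not monotone in the jitter. The worst value is $\delta\asymp\sqrt\rho$, where the universal bound $C/\rho$ is attained. For $\alpha=1$, local SGD with a barrier after every $h$ steps has idle fraction $O(\delta\sqrt{\log N/h})$, by Hoeffding's inequality. So when $\rho\ge\delta^2$, no adaptive rule improves on its consensus time by more than a factor $O(\log N)$.

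**Corollary 3.** Consider row (a) or (b) on a graph of maximum degree $\Delta$. Once $h^*(\rho)$ exceeds a constant, every rule with idle fraction at most $\rho$ has

$$
\mathcal E=\Omega\big(\varsigma^2\min\{1,\eta L\,h^*(\rho)\}^2\big)
$$

in the setting of Theorem 2. The constants depend only on $\alpha,p,\Delta$. In row (b), the requirement in Remark 2 becomes $K=\Omega(N^3\rho^{-8/3})$.

## 7 Related Work

Convergence analyses of decentralized SGD take the mixing quality as an input, through a connectivity time [1], an expected contraction rate [7], or the spectrum of a fixed matrix [8]. We ask which mixing quality can be obtained with a given amount of waiting.

***Closest work.*** Partial Reduce [4] averages among groups of ready workers. Its authors recognize that groups can become isolated, and add a mechanism to prevent this. Prague [3] and the Pathsearch procedure of [1] also control group formation. Wang and Joshi [5] show that local steps reduce waiting under random computation times, and optimize the period of a global barrier. Even, Hendrikx and Massoulié [6] prove rates for a gossip protocol that excludes busy nodes. These works analyze particular protocols. Theorems 1 and 3 bound all rules in our model and identify the optimum.

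***Time complexity.*** Tyurin and Richtárik [9] determine optimal wall-clock complexities for parallel stochastic optimization. Begunov and Tyurin [10] prove a lower bound for random computation times and show that synchronous methods are often nearly optimal. Bounds that hold up to constant factors do not distinguish idle fraction $1/2$ from idle fraction $0$, so they do not address our trade-off.

***Tools.*** The width is a variant of the $K$-function of Klass [11]. The role of lattices in renewal theory is classical [12], and Diophantine conditions govern related convergence rates for digital trees [13]. We also use the random-walk representation of averaging [14], asymmetric quadratics as in lower bounds for local SGD [15], and Lindley's recursion [16].

## 8 Conclusion

We characterized the optimal trade-off between waiting and consensus for adaptive asynchronous updates with independent, identically distributed, bounded computation times. Some distributions allow fast consensus with negligible waiting, while others impose a polynomial cost on every rule. Our matching construction concerns consensus on complete graphs. For sparse graphs and for the optimization error, we proved lower bounds only. Methods that interrupt jobs, modify busy workers, or abandon doubly stochastic averaging lie outside the model.

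## Appendix A: Proofs of Main Results

Lemmas 1–4 are stated and proved in Section A.5.

### A.1 Proof of Theorem 1

Choose an $H$-period $a$ of width $r>0$ with $\rho\le c_0r/H$. Put $\theta=\rho H/r+h/H\le2c_0$. We write $\langle X\rangle$ for the expectation of a window quantity $X$, averaged over the first $m$ windows. Terms that vanish as $m\to\infty$ are omitted.

**Phases.** The *phase* $\phi_i$ of worker $i$ is its idle time so far, plus the residuals of all jobs it has started. A worker that is idle at time $t$ has $\phi_i\equiv t\pmod a$. Hence workers that exchange models have equal phases modulo $a$.

Place a particle on a uniformly random worker at time $0$. At each averaging step, move it from $j$ to $i$ with probability $P_{ij}$, using randomness hidden from the rule. Given the whole execution, its position is always uniform. It *undergoes* a job if it sits on the worker when the job starts. Modulo $a$, the phase of its host changes only by the particle's idle time and by the residuals of the jobs it undergoes. Each such residual is independent of the past.

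Call a worker, or the particle, *calm* in a window if its idle time there is at most $r/64$ and every partial sum of its residuals there has absolute value at most $r/64$. We use three facts.

- Each worker, and the particle, has at most $h$ job starts per window.
- If calm, its phase stays within $r/32$ of its initial value. It also has at least $(h/2-r/64)/R-1\ge h/(4R)$ job starts in each half of the window.
- By Markov's inequality and Lemma 1, both a uniformly random worker and the particle satisfy

$$
\langle\mathbf 1\{\text{not calm}\}\rangle\le64\rho h/r+2\cdot64^2h/H\le C\theta. \tag{3}
$$

Call two workers *near* in a window if $|\phi_i-\phi_j|_a\le r/8$ at its beginning. Call them *locked* if they are near and both calm. Let $q$ be the fraction of the $N^2$ ordered pairs that are not near.

**Step 1: staying close costs idle time.** Fix $i\ne j$ and let $p_{ij}=\langle\mathbf 1\{i,j\text{ locked}\}\rangle$. Let $\rho_i=\langle\text{idle time of }i\rangle/h$, so that $\frac1N\sum_i\rho_i\le\rho$.

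Track $\Psi(\phi_i-\phi_j)$, with $\Psi$ from Lemma 2. Idle time decreases it at rate at most one per idle worker. Residuals have mean zero, so by Lemma 2 and (2), a job start by $i$ or $j$ changes it in conditional expectation by at least

$$
\frac r{16H}\quad\text{if }|\phi_i-\phi_j|_a\le r/4,\qquad\qquad-\frac{2\beta r}H\quad\text{otherwise}.
$$

A locked window contains at least $h/R$ starts, all of the first kind. Any other window contains at most $2h$ starts. Since $\Psi$ is bounded,

$$
p_{ij}\,\frac hR\cdot\frac r{16H}-(1-p_{ij})\,2h\cdot\frac{2\beta r}H\le(\rho_i+\rho_j)h .
$$

Equivalently,

$$
p_{ij}\le64R\beta(1-p_{ij})+16R(\rho_i+\rho_j)H/r. \tag{4}
$$

The mean $\bar p$ over distinct pairs thus satisfies $\bar p\le64R(1-\bar p)+32R\theta$. For small $c_0$ this gives $1-\bar p\ge1/(100R)$. Distinct pairs make up at least half of all ordered pairs. Removing pairs with a worker that is not calm by (3), we obtain, for small $c_0$,

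$$
\langle q\rangle\ge1/(400R). \tag{5}
$$

**Step 2: mixing forces closeness.** Fix a window and condition on the execution. Let $Y$ be the particle's idle time plus its residual sum in the window, and let $\mathbb E'$ denote expectation over the particle.

Set $k_0=\lceil8a/r\rceil\le9a/r$. For $1\le k\le k_0$, let $x_j$ and $y_j$ be the values of $e^{2\pi\mathrm ik\phi_j/a}$ at the beginning and end of the window. Let $\bar x$ be the mean of the $x_j$. Then

$$
\tfrac1N\operatorname{Re}(y^*\Phi x)=\mathbb E'\cos(2\pi kY/a)\ge1-18\pi\,\mathbb E'|Y|/r .
$$

Separating real and imaginary parts gives $\frac1N\operatorname{Re}(y^*(\Phi-\mathbf J)x)\le2D(\Phi)$. Also $\frac1N|y^*\mathbf Jx|\le|\bar x|$. Therefore

$$
\frac1{N^2}\sum_{i,j}\Big(1-\cos\frac{2\pi k(\phi_i-\phi_j)}a\Big)=1-|\bar x|^2\le2(1-|\bar x|)\le\frac{36\pi\,\mathbb E'|Y|}r+4D(\Phi).
$$

If $|z|_a>r/8$, summing a geometric series gives

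$$
\Big|\frac1{k_0}\sum_{k=1}^{k_0}e^{2\pi\mathrm ikz/a}\Big|\le\frac a{2k_0|z|_a}\le\frac12 .
$$

Hence the average of $1-|\bar x|^2$ over $k$ is at least $q/2$. By Lemma 1, $\langle|Y|\rangle/r\le\theta+\sqrt{2\theta}$. We conclude that

$$
\langle q\rangle\le72\pi(\theta+\sqrt{2\theta})+8\bar D(h).
$$

For small $c_0$ the first term is at most $1/(800R)$, and (5) gives $\bar D(h)\ge\kappa_0$. ∎

### A.2 Proof of Theorem 2

**The instance.** Use $d=2^{N+1}$ coordinates, indexed by $(z,\pm)$ with $z\in\{-1,1\}^N$. Let $\bar z$ be the mean of $z$, put $\gamma=\varsigma/(2\sqrt d)$, and define

$$
F_j(\mathbf w)=\sum_{z,\pm}\big[f_\pm(w^{z,\pm})-\gamma(z_j-\bar z)w^{z,\pm}\big],\qquad f_\pm(x)=\tfrac L3x^2\pm\tfrac L6x|x| .
$$

The slopes of $f_\pm'$ are $L/3$ and $L$. The heterogeneity is at most $2\gamma\sqrt d=\varsigma$, and $F$ is minimized at $0$.

The coordinate update maps are nondecreasing and preserve $[-6\gamma/L,6\gamma/L]$. The map for $(z,-)$ dominates the map for $(z,+)$. Averaging preserves order, so $w^{z,-}\ge w^{z,+}$ at every worker and every time.

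**From model sizes to the gradient.** Let $e$ range over the jobs started before $t=mh$. Write $j(e)$ for the worker and $w_e$ for the input model. Below, $O(1)$ means bounded in $t$. Averaging conserves the sum of the models, which stays bounded. Thus

$$
\sum_e\big[f_\pm'(w_e^{z,\pm})-\gamma(z_{j(e)}-\bar z)\big]=O(1).
$$

Subtracting the two identities gives $\sum_e(w_e^{z,-}-w_e^{z,+})\ge\frac12\sum_e|w_e^{z,+}|-O(1)$. Each job holds its input for at least one time unit, and the difference $w^{z,-}-w^{z,+}$ is always nonnegative. Moreover,

$$
\|\nabla F(\bar{\mathbf w})\|\ge\frac L{3\sqrt d}\sum_z(\bar w^{z,-}-\bar w^{z,+}).
$$

Together these give

$$
\int_0^t\|\nabla F(\bar{\mathbf w})\|\ge\frac{L\sqrt d}{12N}\operatorname{avg}_z\sum_e|w_e^{z,+}|-O(1). \tag{6}
$$

**From the schedule to model sizes.** Condition on the execution. Let $A_{ee'}$ be the weight of the output of job $e'$ in the input of job $e$. This is the probability that the particle's previous job is $e'$, given that it undergoes $e$. It undergoes every job with probability $1/N$, so the row and column sums of $A$ are at most one.

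Put $w=(w_e^{z,+})_e$ and $v=(z_{j(e)}-\bar z)_e$. Then $w=A(w-\eta f_+'(w)+\eta\gamma v)$. Iterating this identity $n=\lfloor h/(4R)\rfloor\ge1$ times yields

$$
(2+\eta Ln)\|w\|_1\ge\eta\gamma\Big\|\sum_{k=1}^nA^kv\Big\|_1 .
$$

Given that the particle undergoes $e$, let $\nu_e$ be the distribution of the worker of its $k$-th previous job, with $k$ uniform in $\{1,\dots,n\}$. If that job does not exist, use a uniformly random worker. Then $(\sum_kA^kv)_e=n(\nu_e-\mathbf 1/N)^\top z$.

Khintchine's inequality states that $\operatorname{avg}_z|x^\top z|\ge\|x\|/\sqrt3$. Combining it with (6), we get

$$
\frac1t\int_0^t\mathbb E\|\nabla F(\bar{\mathbf w})\|\ge c\,\varsigma\min\{1,\eta Lh\}\,\Xi-o(1),\qquad \Xi=\frac1{Nt}\,\mathbb E\sum_e\|\nu_e-\mathbf 1/N\| .
$$

By Jensen's inequality, it remains to show $\Xi\ge c/\sqrt N$ in (i) and $\Xi\ge c$ in (ii). In each window we count only the jobs started in its second half by calm workers.

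**Part (i).** Let $B_i$ be the set of workers not near $i$. Then

$$
\sqrt N\,\|\nu_e-\mathbf 1/N\|\ge|B_{j(e)}|/N-\nu_e(B_{j(e)}).
$$

By (3) and (5), the first term, summed over the counted jobs of a window, has average at least $\frac{Nh}{4R}\big(\frac1{400R}-C\theta\big)$.

For the second term, suppose the particle is calm and undergoes a counted job $e$. Its $n$ previous jobs all start in the same window. If one of them belongs to a calm worker $j$, then the initial phases of $j$ and $j(e)$ differ modulo $a$ by at most $r/32+r/16+r/32=r/8$. So $j\notin B_{j(e)}$.

Along the particle's path, each job is the $k$-th predecessor of at most one job. Therefore

$$
\sum_e\nu_e(B_{j(e)})\le Nh\,\mathbb E'\mathbf 1\{\text{particle not calm}\}+h\cdot\#\{\text{workers not calm}\}.
$$

By (3), this has average at most $CNh\theta$. For small $c_0$ we obtain $\Xi\ge c/\sqrt N$.

**Part (ii).** Use the given period, for which (3) and (4) remain valid. Two calm neighbors that exchange models during a window are locked. So the average fraction of workers that are not calm or exchange a model is at most

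$$
\Delta(64R\beta+32R\theta)+C(\Delta+1)\theta\le\tfrac12
$$

for small $c_0$. Every other worker has at least $h/(4R)$ counted jobs, and $\nu_e$ is a point mass for each. Hence $\Xi\ge1/(8\sqrt2R)$. ∎

### A.3 Proof of Theorem 3

Let $\varepsilon\le1/2$ be small, to be fixed in terms of $\kappa$ and $R$. Put $c_1=1/(10R)$.

**Choice of timetable.** If $H$-periods exist, choose one, $a$, larger than $3/4$ of their supremum, and let $r$ be its width. Otherwise put $a=0$. Lemma 3 implies

$$
\mathbb E|uT|_1^2\ge c_1^2/H\qquad\text{for }1/(2R)\le|u|\le1/(2a),
$$

with no upper limit when $a=0$. For $|u|\le1/(2R)$ we have $\mathbb E|uT|_1^2\ge u^2$.

*Lattice case: $a\ge1/(\varepsilon^2N)$ and $\mathbb E\xi_a^2\le c_1^2a^2/H$.* Set $b=a$, $\Gamma=b\mathbb Z$, $T'=T-\xi_a$ and $U=1/(2a)$. Then $0\le T'\le2R$, and the number $M$ of classes is at most $4R/a$. Since $\mathbb E\xi_a^2\le1/25$, Minkowski's inequality and the two bounds above give

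$$
\mathbb E|uT'|_1^2\ge\frac{c_1^2}{4H}\min\{1,u^2\}\qquad\text{for }|u|\le U. \tag{7}
$$

*Slot case: all other situations.* Put $a_0=\max\{a,1/(\varepsilon^2N)\}$. If $a>0$ and $\mathbb E\xi_a^2>c_1^2a^2/H$, then (2) gives $a\le r/c_1^2$. So in this case we always have $a_0\le C\varepsilon^{-2}(\omega(H)+1/N)$.

Set $M=\max\{1,\lfloor\varepsilon^2R/a_0\rfloor\}$, $b=R/M\le2a_0/\varepsilon^2$, $\Gamma=\mathbb R$, $T'=T$ and $U=1/(2a_0)$. Again (7) holds. If $M=1$, every round averages exactly. If $M\ge2$, then $bU\ge1/(2\varepsilon^2)$.

In both cases, choose $\ell\in\Gamma$ between $12RH/\varepsilon^2$ and $14RH/\varepsilon^2$. Put $s=3r\ell/(\varepsilon H)$ in the lattice case and $s=0$ in the slot case.

**Waiting and lateness.** The slot timetable has $\rho\le2b/\ell$, as required, and nobody misses a meeting. In the lattice timetable with $r=0$, nobody waits or is late.

Now consider the lattice timetable with $r>0$, and fix a worker. Let $X_n$ be its residual sum in round $n$, $\lambda_n$ its lateness, and $W_n$ its waiting time. Then $\lambda_0=0$ and

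$$
\lambda_n=(\lambda_{n-1}+X_n-s)^+,\qquad W_n=(s-\lambda_{n-1}-X_n)^+ .
$$

By Wald's identities, a round has at most $2\ell$ jobs in expectation, and the $X_n$ are martingale differences of bounded variance. Lemma 1 gives $\mathbb E|X_n|\le3r\ell/H=\varepsilon s$.

Summing $\lambda_n-W_n=\lambda_{n-1}+X_n-s$ gives $\sum_{n\le m}\mathbb EW_n=ms+\mathbb E\lambda_m$. By Doob's inequality,

$$
0\le\mathbb E\lambda_m\le2\,\mathbb E\max_{n\le m}|X_1+\dots+X_n|=O(\sqrt m).
$$

The $n$-th wait occurs after time $(n-1)\ell$, so $\rho\le s/\ell=3r/(\varepsilon H)$. Also $W_n\le s\mathbf 1\{\lambda_n=0\}+|X_n|$. Hence the expected fraction of missed appointments among the first $m$ is at most $\varepsilon$.

**Successive classes are nearly uncorrelated.** Leave aside the slot case with $M=1$. Then $M\le C\varepsilon^2N$ and $bM\le4R$. The class sequences of the workers are independent copies of one Markov chain, with transition matrix $Q$.

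View $\chi\in\mathbb R^M$ as a step function of the overshoot, and let $V$ be as in Lemma 4. Then $(Q\chi)_k$ is the average of $V$ over a cell of measure $b$ in $[\ell-2R,\ell]$, and these cells are disjoint. In Euclidean norms on $\mathbb R^M$, Lemma 4 gives

$$
\|Q\chi-\bar\chi\mathbf 1\|\le C\varepsilon\|\chi\|,\qquad|\bar\chi|\le C\|\chi\|/\sqrt M .
$$

By duality, the class distribution $\mathbf p_n$ in round $n$ satisfies $\|\mathbf p_{n+1}\|\le C/\sqrt M+C\varepsilon\|\mathbf p_n\|$. For small $\varepsilon$ and all large $n$, it follows that $\|\mathbf p_n\|\le C/\sqrt M$. So for $f,\chi\in[-1,1]^M$, a worker's classes $k_n,k_{n+1}$ satisfy

$$
|\operatorname{Cov}(f(k_n),\chi(k_{n+1}))|\le2\|\mathbf p_n\|\,\|Q\chi-\bar\chi\mathbf 1\|\le C\varepsilon .
$$

**Consensus.** Let $\Pi_n$ average within the full classes of round $n$. By bilinearity, $D(\Pi_{n+1}\Pi_n)$ is at most the largest empirical covariance, across workers, of $f(k_n)$ and $\chi(k_{n+1})$ with $f,\chi\in\{-1,1\}^M$. Hoeffding's inequality and a union bound give, for large $n$,

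$$
\mathbb E\,D(\Pi_{n+1}\Pi_n)\le C\varepsilon+C\sqrt{M/N}\le C\varepsilon .
$$

Suppose $l$ members of a class miss its meeting. For an input in $[-1,1]^N$, this changes the output by at most $4l$ in $\ell_1$ norm: $2l$ on the absent workers and $2l$ on the others. Each absence therefore adds at most $4/N$ to $D$.

Take $h=\lceil3(\ell+s)\rceil\le C\varepsilon^{-3}H$. Every window contains all meetings of two consecutive rounds, and the first $m$ windows contain at most $4m$ rounds. Further doubly stochastic factors on either side do not increase $D$. Hence $\bar D(h)\le C\varepsilon$, and we choose $\varepsilon$ to make this at most $\kappa$. ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** As $H$ grows, the set of periods shrinks. By convexity, $\psi(x/t)\le\psi(x)/t$ for $t\ge1$, so each ratio $r/H$ is nonincreasing. Thus $\omega(H)/H$ is nonincreasing. Apply Theorem 1 with $H=h^*(\rho)/c_0$, and Theorem 3 with $\kappa=\kappa_0/2$ and $H=2H^*(c\rho)$. ∎

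**Corollary 2.** The universal bound follows from $\omega\le R/2$. For the table, it suffices to compute $\omega(H)$ for $H$ above a constant. Constants may now depend on $\alpha$ and $p$.

For row (a), let $a$ be an $H$-period. Conditioning on $S=1$ gives $\mathbb E|2+\delta Z|_a^2\le Ca^2/H$. The left side is at least $c\min\{\delta,a\}^2$. Hence $\delta\le Ca/\sqrt H$, and $2=am+e$ for an integer $m$ and some $|e|\le Ca/\sqrt H$.

For large $H$ it follows that $\xi_a=eS+\delta Z$. Mean zero forces $e=0$, so $a\le2$ and $\xi_a=\delta Z$. Conversely, $a=2$ is an $H$-period when $H\le3/(4\delta^2)$. Thus $\omega(H)=\delta\sqrt{H/3}$ in that range, and $\omega(H)=0$ beyond it.

Next let $T=S$, and let $m,m'$ be the integers nearest to $1/a$ and $\alpha/a$. Mean zero is equivalent to $a=\mathbb ET/((1-p)m+pm')$. With $e=m'-m\alpha$, the two residuals are then

$$
ape/\mathbb ET\qquad\text{and}\qquad-a(1-p)e/\mathbb ET .
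$$

For large $H$, the $H$-periods therefore correspond to the integers $m\ge1$ with

$$
|m\alpha|_1\le c_2/\sqrt H,\qquad c_2=\frac{\mathbb ET}{4\sqrt{p(1-p)}} .
$$

They have $a\asymp1/m$ and $r\asymp\sqrt H\,|m\alpha|_1/m$.

If $\alpha$ is badly approximable, every such $m$ is $\Omega(\sqrt H)$, so $\omega(H)=O(H^{-1/2})$. Dirichlet's approximation theorem supplies such an $m\le\sqrt H/c_2$. Its width is $\Omega(\sqrt H/m^2)=\Omega(H^{-1/2})$. This proves (b).

By the Borel–Cantelli lemma, almost every $\alpha$ satisfies $\inf_m m^{1+\epsilon}|m\alpha|_1>0$ for all $\epsilon>0$. The same argument then gives $\omega(H)=H^{-1/2+o(1)}$, which proves (c).

For rational $\alpha$ and large $H$, every period has $e=0$, so $\omega(H)=0$. If $T$ has a density, continuity and the Riemann–Lebesgue lemma bound $1-\mathbb E\cos(2\pi uT)$ away from zero on $u\ge1/(2R)$. This expression is at most $2\pi^2\mathbb E|uT|_1^2$, so there is no $H$-period for large $H$. This proves (d). ∎

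**Corollary 3.** Write $v^2=\mathbb E\xi_a^2$. In row (a), take $a=2$, so $v=\delta/\sqrt3$. In row (b), Dirichlet's theorem and bad approximability give $m\asymp\rho^{-1/3}$ with $|m\alpha|_1\asymp1/m$. Take the corresponding $a\asymp1/m$, for which $v\asymp m^{-2}$. In both rows $|\xi_a|\le Cv$. Set

$$
H=(c_0/\Delta)^2\min\{a^2/v^2,\ v^2/\rho^2\},\qquad h=\lfloor c_0H/\Delta\rfloor .
$$

When $h^*(\rho)$ is large, $a$ is an $H$-period with $r=v\sqrt H$. Then $\beta=v\sqrt H/a$ and $\rho H/r=\rho\sqrt H/v$ are both at most $c_0/\Delta$. Theorem 2(ii) applies with $h\asymp h^*(\rho)$. ∎

### A.5 Auxiliary Lemmas

**Lemma 1.** Let $a$ be an $H$-period of width $r>0$. Let $S_n$ be the sum of $n$ successive residuals. Let $\tau$ be an integrable number of jobs, where the inclusion of each job is decided before its duration is drawn. Then $\mathbb E|S_\tau|\le r(1/2+\mathbb E\tau/H)$. If $\tau\le h\le H/2$ and $0<\epsilon\le1$, then also

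$$
\mathbb E|S_\tau|\le r\sqrt{2h/H},\qquad\mathbb P\Big(\max_{n\le\tau}|S_n|\ge\epsilon r\Big)\le\frac{2h}{\epsilon^2H}.
$$

*Proof.* We have $|\psi'(x+y)-\psi'(x)|\le\min\{2|y|,4\}$. Integrating gives $\psi(x+y)\le\psi(x)+\psi'(x)y+2\psi(y)$. Summing over the included jobs and using Fatou's lemma yields $\mathbb E\psi(S_\tau/r)\le2\mathbb E\tau/H$. The three claims follow from $\psi(x)\ge2|x|-1$, Jensen's inequality and Doob's inequality, respectively. ∎

**Lemma 2.** Let $0<r\le a/4$. There is a bounded, $a$-periodic $C^1$ function $\Psi$ with $|\Psi'|\le1$ whose remainder $\mathcal R=\Psi(x+y)-\Psi(x)-\Psi'(x)y$ satisfies

- $\mathcal R\ge-2y^2/a$ for all $x,y$;
- $\mathcal R\ge\frac r{16}\psi(y/r)$ if $|x|_a\le r/4$ and $|y|\le a/2$.

*Proof.* Take $\Psi$ even and $a$-periodic, with $\Psi'(x)=\min\{x/r,\,1,\,2-4x/a\}$ on $[0,a/2]$. Then $\Psi''\ge-4/a$ almost everywhere, which gives the first bound.

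For the second, we may assume $|x|\le r/4$ and $y\ge0$. The formula for $\Psi'$ remains valid on $[-r,3a/4]$. So $u(z)=\Psi'(x+z)-\Psi'(x)$ is concave on $[0,a/2]$, with $u(0)=0$. It satisfies $u(z)\ge\min\{z/r,1/2\}$ for $z\le a/4$, and $u\ge-1/2$ throughout. By concavity, treating $y\le a/4$ and $y>a/4$ separately,

$$
\mathcal R=\int_0^yu\ge\frac y4\big(2u(y/2)+u(y)\big)\ge\frac y8\min\{y/r,1\}\ge\frac r{16}\psi(y/r).\qquad∎
$$

**Lemma 3.** If $u\ge1/(2R)$ and $\mathbb E|uT|_1^2\le1/(100R^2H)$, then some $H$-period is at least $2/(3u)$.

*Proof.* Let $f(x)=(\mathbb E[|xT|_1^2/T])^{1/2}$. This function is continuous, even and subadditive. Put $x_0=1/(4R)\le u/2$. Then $f(x_0)\ge x_0$ and $f(u)\le1/(10R)$, so $f(u\pm x_0)>f(u)$. Hence $f$ attains its minimum over $[u-x_0,u+x_0]$ at an interior point $u'$.

Put $k=\lfloor u'T+1/2\rfloor$. The quadratic $x\mapsto\mathbb E[(xT-k)^2/T]$ dominates $f^2$ and equals it at $u'$. Its derivative therefore vanishes there, which gives $\mathbb E(u'T-k)=0$. Also $\mathbb E|u'T|_1^2\le Rf(u)^2\le1/(16H)$. So $1/u'$ is an $H$-period, and $u'\le3u/2$. ∎

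**Lemma 4.** Let $0<b\le2R$. Consider either of two settings:

- $\Gamma=b\mathbb Z$ with $b$ times counting measure, $U=1/(2b)$ and $\zeta=0$;
- $\Gamma=\mathbb R$ with Lebesgue measure, $U\ge1/b$ and $\zeta=1/(bU)$.

Let $T'\in\Gamma\cap[0,2R]$ satisfy $\mathbb ET'\ge1$ and (7). Let $\chi$ be a function on $\Gamma$, supported in $[0,2R)$ and constant on each $[kb,(k+1)b)$. Put $V(y)=\mathbb E\chi(O_y)$, where $O_y$ is the overshoot when partial sums of independent copies of $T'$ first reach or pass $y$.

Then there is a number $\bar\chi$ with $|\bar\chi|\le\|\chi\|_{L^2}$ such that, for all $\ell\in\Gamma$ with $\ell\ge12R$,

$$
\int_{[\ell-2R,\ell]}(V-\bar\chi)^2\le C\,(H/\ell+\zeta)\,\|\chi\|_{L^2}^2 .
$$

*Proof.* All time variables range over $\Gamma$, and all norms are $L^2$ norms. Normalize $\|\chi\|=1$. We have $V(y)=\chi(-y)$ for $y\le0$ and $V(y)=\mathbb EV(y-T')$ for $y>0$. Also $|V|\le b^{-1/2}$.

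*An energy identity.* Define the probability measure $\mu(dx)=\mathbb P(T'>x)\,dx/\mathbb ET'$ on $[0,2R)$. Its density is at most $1$, and at least $1/(4R)$ on $[0,1/2]$. For any bounded $G$ with $G(y)=\mathbb EG(y-T')$ for $y>0$, set

$$
E_G(t)=\int G(t-x)^2\mu(dx)=\frac1{\mathbb ET'}\,\mathbb E\int_{(t-T',t]}G^2 .
$$

For $0\le t\le t'$, subtraction gives

$$
\mathbb ET'\,\big(E_G(t)-E_G(t')\big)=\int_{(t,t']}\mathbb E\big(G(y)-G(y-T')\big)^2dy. \tag{8}
$$

So $E_G$ is nonincreasing. The same subtraction shows that $\int G(t-x)\mu(dx)$ is constant for $t\ge0$. Covering an interval $I\subset[t,\infty)$, where $t\ge0$, by pieces of length $1/2$ gives

$$
\int_IG^2\le C(1+|I|)E_G(t). \tag{9}
$$

Take $\bar\chi=\int\chi\,d\mu$ and $V_0=V-\bar\chi$. Then $|\bar\chi|\le1$ and $E_{V_0}(0)\le1$. Moreover, $E_{V_0}(t)$ is the variance of $V(t-\cdot)$ under $\mu$.

Choose $\ell'\in\Gamma\cap[\ell-4R,\ell-2R]$ and let $Z=V_0\mathbf 1_{(0,\ell']}$. Write the variance as half the mean squared difference of two independent samples, and integrate over $t\in(2R,\ell']$. This interval has measure at least $\ell/2$, so

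$$
\ell\,E_{V_0}(\ell')\le\sup_{|x|\le2R}\|Z-Z(\cdot-x)\|^2. \tag{10}
$$

We bound the right side by Plancherel's theorem.

*Frequencies $|u|\le U$.* Applying (8) on $(2R,\ell']$ and (9) near the two endpoints gives $\mathbb E\|Z-Z(\cdot-T')\|^2\le C$. For $|x|\le2R$, condition (7) gives

$$
|1-e^{2\pi\mathrm iux}|^2\le C\min\{1,u^2\}\le CH\,\mathbb E|1-e^{2\pi\mathrm iuT'}|^2 .
$$

So these frequencies contribute at most $CH$ to (10). When $\Gamma=b\mathbb Z$ there are no others.

*Frequencies $|u|>U$, when $\Gamma=\mathbb R$.* For $0\le x\le1/U\le b$, the function $G=V(\cdot+x)-V$ satisfies the same renewal equation. The step structure of $\chi$ bounds $\int_{y\le-x}G^2$ by $4x/b$. The bound on $|V|$ gives the same estimate on $(-x,0]$. Hence $E_G(0)\le8\zeta$.

Applying (9) to $G$, and to $V_0$ near the endpoints, gives $\|Z(\cdot+x)-Z\|^2\le C(\ell\zeta+1)$. For $|u|>U$, the average of $|1-e^{2\pi\mathrm iux}|^2$ over $x\in[0,1/U]$ is at least $1$. Thus $\int_{|u|>U}|\hat Z|^2\le C(\ell\zeta+1)$, and these frequencies contribute at most four times this amount to (10).

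Since $H\ge1$, we obtain $E_{V_0}(\ell')\le C(H/\ell+\zeta)$. The claim follows from (9). ∎
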